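\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\begin{document}

\title{Existence and integrability of Wiener densities\\ for rough corrupted functional data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask when a random continuous curve, corrupted by an independent Wiener process, has a Wiener density. No smoothness or moment condition is imposed. We show that if the density exists at noise level $\sigma$, then, after a set of curves of arbitrarily small probability is discarded, the density at noise level $\sqrt p\,\sigma$ has a finite $p$th moment, for all $p>1$ at once. The factor $\sqrt p$ is optimal for every $p$. An explicit energy integral therefore determines the critical noise level of any random curve up to the optimal factor $\sqrt2$. The case $p=2$ proves the necessity half of a conjecture of Kahane on Gaussian multiplicative chaos, and we strengthen it by a second-order term of optimal order. The main theorem follows from a dimension-free inequality which allows an arbitrary reference population. We also construct goodness-of-fit tests against any compact class of curves. They show that, with the least favourable prior, the second moment method locates Gaussian detection thresholds up to the factor $\sqrt2$.
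\end{abstract}

\noindent{\small\textit{Keywords:} Gaussian multiplicative chaos, goodness-of-fit, infinite-dimensional Gaussian mixtures, second moment method, Wiener densities.}

\section{Introduction}\label{sec:intro}

Random curves rarely have a density with respect to a measure that is known in advance. Delaigle and Meister~(2019) observed that privatisation can change this. If a curve $X$ is released as $Y=X+\sigma W$, with $W$ an independent Wiener process, then $Y$ has a density with respect to the law of $\sigma W$, provided that $X$ is smooth. They estimated this density by a Fourier--Hermite series and proposed to use it for testing and classification. Their theory rests on two assumptions on the paths. Differentiability ensures that the density exists, and a uniform bound on $\|X'\|_2$ ensures that it is square integrable.

Neither assumption is needed for existence. For example, fractional Brownian motion is nowhere differentiable, yet its corrupted version has a Wiener density when the Hurst index exceeds $3/4$ (Cheridito,~2001). For such curves, $Y$ is singular to the noise conditionally on $X$, and the density appears only after averaging over $X$. This raises two questions. Which random curves acquire a Wiener density, and at what noise level? And how much is lost by working with square integrable densities, as series methods and most lower bounds for tests do?

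The first question has a history in probability. Shamov~(2016) showed that absolutely continuous random shifts of a Gaussian measure are the same objects as subcritical Gaussian multiplicative chaoses in the sense of Kahane~(1985). Let $K$ denote the overlap $\int X'\tilde X'$ of two independent copies of the curve, suitably interpreted, and take $\sigma=1$. Integrability of $\exp(K)$, under some law equivalent to that of $X$, is sufficient for a density to exist. Kahane conjectured that the exact condition is integrability of $\exp(K/2)$. Sato and Tamashiro~(1994) showed that this is not sufficient. In the direction of necessity, Shamov~(2016) proved that $K$ has all polynomial moments under an equivalent law. To our knowledge, the necessity of Kahane's condition has remained open.

The same factor of two in the variance occurs in statistics. The standard lower bound for detecting a signal in Gaussian noise controls the second moment of a likelihood ratio; see Ingster and Suslina~(2003) and Addario-Berry et al.~(2010). In several models this bound misses the true threshold by a factor $\sqrt2$; see Banks et al.~(2018) and Perry et al.~(2020). The closest general result that we know is Corollary~3 of the recent preprint arXiv:2612.47594. For any set of directions in $\mathbb R^d$, tested against pure noise with error probabilities $0.1$, it determines the detection radius up to a universal constant, through a functional of the overlaps.

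In this paper we prove that $\sqrt2$ is the worst that can happen. More generally, if the density exists at noise level $\sigma$, then an explicit trimming of the raw curves gives a density with finite $p$th moment at level $\sqrt p\,\sigma$. This holds for every law of $X$, every $p>1$ and every reference population, and the factor $\sqrt p$ cannot be reduced. In particular, Kahane's condition is necessary.

Our tools are the Gaussian isoperimetric inequality and, for the tests, the reverse hypercontractive inequality of Borell~(1982). The idea of smoothing a test by a semigroup and then applying reverse hypercontractivity comes from the work of Liu et al.~(2020) on strong converses in information theory.

Section~\ref{sec:model} contains the model, the main theorem and its applications. Section~\ref{sec:method} describes the trimming rule and the tests. Section~\ref{sec:theory} gives the non-asymptotic inequalities, the second-order refinement and the optimality results. All proofs are in Section~\ref{sec:proofs}.

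\section{Model, densities and applications}\label{sec:model}

\subsection{Model and data}

Let $\mathcal C$ be the space of continuous functions on $[0,1]$ that vanish at zero, with the supremum norm and its Borel $\sigma$-field. We observe
\begin{equation}\label{eq:model}
Y=X+\sigma W,
\end{equation}
where $X$ has an arbitrary law $\mu$ on $\mathcal C$, and $W$ is a standard Wiener process independent of $X$. For a finite measure $\nu$ on $\mathcal C$, we write $\nu_\sigma$ for its convolution with the law of $\sigma W$. Thus $Y\sim\mu_\sigma$. If $\mu(B)>0$, we write $\mu^B=\mu(\cdot\mid B)$.

We compare $\mu_\sigma$ with $Q_\sigma$, where $Q$ is any probability measure on $\mathcal C$, called the reference population. A Wiener density is a density with respect to $Q_\sigma$ for $Q=\delta_0$. For $p>1$, we say that $\nu$ \emph{has an $L_p$ density at level $\sigma$} if $\nu_\sigma\ll Q_\sigma$ and $d\nu_\sigma/dQ_\sigma\in L_p(Q_\sigma)$. Throughout, $q=p/(p-1)$, and $\phi$ and $\Phi$ are the standard normal density and distribution function.

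Let $\{\varphi_j\}_{j\ge1}$ be the Haar basis of $L_2([0,1])$. The coefficients $\beta_j(x)=\int_0^1\varphi_j\,dx$ are defined for every $x\in\mathcal C$ and generate the Borel $\sigma$-field. The $\beta_j(W)$'s are independent and standard normal. Define the overlaps and the energy by
\begin{equation}\label{eq:energy}
K_m(x,\tilde x)=\sum_{j=1}^m\beta_j(x)\beta_j(\tilde x),\qquad
\mathcal E_\sigma(\nu)=\sup_m\iint\exp(K_m/\sigma^2)\,d\nu\,d\nu .
\end{equation}
For smooth curves, $K_m(x,\tilde x)\to\int_0^1x'\tilde x'$.

When $Q=\delta_0$, the likelihood ratios of the first $m$ coefficients form a martingale, whose second moments are the double integrals in \eqref{eq:energy}. Hence $\nu$ has an $L_2$ Wiener density at level $\sigma$ if and only if $\mathcal E_\sigma(\nu)<\infty$, and the energy is then the squared norm of that density.

\subsection{Density of the contaminated data}

Our main result is that existence of the density already forces its integrability at higher noise levels.

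\begin{thm}\label{T:main}
Let $\mu$ and $Q$ be probability measures on $\mathcal C$ such that $\mu_\sigma\ll Q_\sigma$. For every $\varepsilon\in(0,1)$ there is a Borel set $B$ with $\mu(B)\ge1-\varepsilon$ such that, for all $p>1$, $\mu^B$ has an $L_p$ density at level $\sqrt p\,\sigma$.

In particular, if $X+\sigma W$ has a Wiener density, then
\begin{equation}\label{eq:half}
\sup_m\int_B\int_B\exp\Big(\frac{K_m}{2\sigma^2}\Big)\,d\mu\,d\mu<\infty .
\end{equation}
\end{thm}

Some trimming is unavoidable. If $X(t)=\xi t$ with $\xi$ a Cauchy variable, the Wiener density exists at every noise level but belongs to no $L_p$ with $p>1$.

Absolute continuity and integrability are preserved when more noise is added, so it is natural to consider critical levels. Let $\sigma_1=\inf\{\sigma>0:\mu_\sigma\ll Q_\sigma\}$. For $p>1$, let $\sigma_p$ be the infimum of the levels at which $\mu^B$ has an $L_p$ density for sets $B$ of probability arbitrarily close to one. We put $\inf\emptyset=\infty$.

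\begin{cor}\label{C:critical}
For all $\mu$, $Q$ and $p>1$, the following hold.\\
(a)\; We have $\sigma_1\le\sigma_p\le\sqrt p\,\sigma_1$. Consequently $\sigma_1=\lim_{p\downarrow1}\sigma_p$.\\
(b)\; If there is no set $B$ with $\mu(B)>0$ for which $\mu^B$ has an $L_p$ density at level $\sqrt p\,\sigma$, then $\mu_\sigma$ and $Q_\sigma$ are mutually singular.
\end{cor}

For Wiener densities, $\sigma_2$ is defined by the explicit integral \eqref{eq:energy}, and
\[
\sigma_2/\sqrt2\le\sigma_1\le\sigma_2 .
\]
Thus a random curve has a Wiener density at some noise level if and only if $\sigma_2<\infty$, and at every noise level if and only if $\sigma_2=0$. Section~\ref{sec:asymp} shows that each of the two inequalities can be an equality with $0<\sigma_1<\infty$.

\subsection{Applications}\label{sec:applic}

The first application is to series methods. Suppose that a Wiener density exists at level $\sigma$, and let $\tau>\sqrt2\,\sigma$. The component of degree $k$ in the Fourier--Hermite expansion of the Wiener density of $\mu^B$ at level $\tau$ has squared norm proportional to $\tau^{-2k}$; see \eqref{eq:hermite}. Truncating the expansion at total degree $k$ therefore leaves a squared error of at most
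\[
(2\sigma^2/\tau^2)^{k+1}\,\mathcal E_{\sqrt2\sigma}(\mu^B),
\]
and the energy here is finite by Theorem~\ref{T:main}. So, at the price of trimming and a factor $\sqrt2$, the expansion used by Delaigle and Meister~(2019) is available for every random curve that has a Wiener density. We do not study rates of estimation here.

The second application is to classification. If $\mu$ and $Q$ are two populations, singularity of $\mu_\sigma$ and $Q_\sigma$ means that one corrupted curve can be classified without error, a phenomenon studied by Delaigle and Hall~(2012). Corollary~\ref{C:critical}(b) gives a sufficient condition for this which requires no Gaussian structure of either population.

The third application is Kahane's problem. Apart from the statements that mention the Haar basis, our results and proofs use only that $W$ is a centred Gaussian element. They hold unchanged in $\mathbb R^d$, in $\mathbb R^{\mathbb N}$, and in $\mathcal C^n$ for a sample of $n$ curves.

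Let $Z^{(i)}(t)=\sum_jx_{ij}(t)Z_{ij}$, $i\ge1$, be Gaussian fields indexed by a probability space $(D,\pi)$. Here the $Z_{ij}$'s are independent and standard normal, the $x_{ij}$'s are measurable, and $\sum_jx_{ij}^2(t)<\infty$. Let $K^{(n)}$ be the covariance of $Z^{(1)}+\cdots+Z^{(n)}$, and put
\[
M_n(\gamma)=\int_D\exp\Big\{\gamma\sum_{i\le n}Z^{(i)}(t)-\frac{\gamma^2}{2}K^{(n)}(t,t)\Big\}\,d\pi(t).
\]
This is the likelihood ratio, based on the first $n$ fields, of the random shift $x(t)$, $t\sim\pi$, at noise level $1/\gamma$. The chaos is called regular at $\gamma$ if $M_n(\gamma)$ is uniformly integrable, that is, if the shifted law is absolutely continuous.

Suppose that the chaos is regular at $\gamma=1$. By Theorem~\ref{T:main}, there are sets $D'\subseteq D$ of measure arbitrarily close to one such that
\[
\sup_n\int_{D'}\int_{D'}\exp\big(K^{(n)}/2\big)\,d\pi\,d\pi<\infty .
\]
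Hence $\pi$ is a countable sum of measures of finite energy for the kernel $\exp(K/2)$, which is Kahane's condition. Moreover, for all $p>1$, the mass of $D'$ at $\gamma=p^{-1/2}$ is bounded in $L_p$. This extends to arbitrary covariances the moment condition $p\gamma^2<2d$ known for logarithmic kernels in dimension $d$ (Kahane,~1985), whose critical value is $\gamma^2=2d$.

\section{Methodology}\label{sec:method}

\subsection{Existing methods}

When a second moment is inflated by rare events, one can condition on a good event in two ways. The event may involve the signal alone. The second moment then keeps the explicit form \eqref{eq:energy}, but it is not clear how far the resulting threshold is from the truth. Alternatively, the event may involve the noise as well, as in Perry et al.~(2020). This loses nothing in principle, since one may truncate the likelihood ratio itself, but the explicit form disappears. Our approach converts a truncation of the second kind into one of the first kind.

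\subsection{Trimming the curves}\label{sec:trim}

Fix $M\ge1$. Let $S$ be a Borel set on which the likelihood ratio is at most $M$, in the sense that
\begin{equation}\label{eq:S}
\mu_\sigma(A\cap S)\le M\,Q_\sigma(A)\qquad\text{for all Borel sets }A .
\end{equation}
For $\eta\in(0,1/4)$, we keep the curves whose corrupted versions are likely to fall in $S$:
\begin{equation}\label{eq:B}
B=\big\{x\in\mathcal C:\ P(x+\sigma W\notin S)\le\eta\big\}.
\end{equation}
This set does not depend on $p$.

The factor $\sqrt p$ arises as follows. Obtain an observation at level $\sqrt p\,\sigma$ by adding noise to $x+\sigma W$, and let $\psi$ be the conditional probability, given this observation, that $x+\sigma W\in S$. If $x\in B$, Gaussian isoperimetry bounds the negative moment $E\psi^{-(p-1)}$. This is exactly the moment that H\"older's inequality requires in order to remove the truncation to $S$.

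\subsection{Constructing a test}\label{sec:test}

Let $\mathcal T\subset\mathcal C$ be non-empty and compact. From an observation \eqref{eq:model}, we wish to test $H_0:X\sim Q$ against $H_1:X=x$ for some $x\in\mathcal T$. For a sample of $n$ curves, one takes $Q$ to be a product measure and $\mathcal T$ a set of $n$-tuples.

Let $D_p(\nu_\sigma\|Q_\sigma)=(p-1)^{-1}\log\int(d\nu_\sigma/dQ_\sigma)^p\,dQ_\sigma$ be the R\'enyi divergence, taken to be infinite if there is no density. Let $D_1$ be the Kullback--Leibler divergence. Put
\begin{equation}\label{eq:J}
J_p(\mathcal T,\sigma)=\inf_\nu D_p(\nu_\sigma\|Q_\sigma),
\end{equation}
where $\nu$ ranges over the probability measures on $\mathcal T$. For $Q=\delta_0$ and $p=2$, this is the logarithm of the minimal energy of $\mathcal T$.

Choose $p>1$ and $\kappa>0$, and put $\tau=\sigma\{p(1+\kappa)\}^{1/2}$. For any real $J<J_p(\mathcal T,\tau)$, Lemma~\ref{L:dual} provides a positive function $g$ such that
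\begin{equation}\label{eq:g}
\int g^q\,dQ_\tau\le1,\qquad Eg(x+\tau W)\ge e^{J/q}\quad\text{for all }x\in\mathcal T .
\end{equation}
A large mean under $H_1$ does not give power, since it may be due to rare events. We therefore smooth $g^q$, and reject $H_0$ when
\begin{equation}\label{eq:test}
G(Y)\ge1/\alpha,\qquad\text{where}\quad G(y)=E\,g^q\big\{y+(\tau^2-\sigma^2)^{1/2}W\big\}.
\end{equation}
The threshold $1/\alpha$ requires no asymptotic calibration.

\section{Theoretical properties}\label{sec:theory}

\subsection{Non-asymptotic properties}

The following inequality is the quantitative form of Theorem~\ref{T:main}. For $\eta\in(0,1/4)$, let $z=\Phi^{-1}(1-2\eta)>0$ and
\[
C_p(\eta)=E\Big\{\Phi\Big(z-\frac{\max(Z,0)}{\sqrt{p-1}}\Big)^{-(p-1)}\Big\},\qquad Z\sim N(0,1).
\]

\begin{thm}\label{T:finite}
The constant $C_p(\eta)$ is finite, and it tends to $1$ as $\eta\to0$. If $S$ satisfies \eqref{eq:S} and $B$ is given by \eqref{eq:B}, then $\mu(B)\ge1-\mu_\sigma(S^c)/\eta$. If $\mu(B)>0$, then, for every $p>1$, $\mu^B_{\sqrt p\sigma}$ has a density $f$ with respect to $Q_{\sqrt p\sigma}$, and
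\[
\int f^p\,dQ_{\sqrt p\sigma}\le C_p(\eta)\,\{M/\mu(B)\}^{p-1}.
\]
\end{thm}

For the testing problem of Section~\ref{sec:test}, let $e(\mathcal T,\sigma,\alpha)$ be the infimum, over tests of level $\alpha\in(0,1)$, of the largest type~II error probability on $\mathcal T$. Part (a) below is the classical lower bound, and part (b) is its converse.

\begin{thm}\label{T:test}
Let $Q$ be arbitrary, let $\mathcal T$ be compact and let $p>1$.\\
(a)\; We have $1-e(\mathcal T,\sigma,\alpha)\le[\alpha\exp\{J_p(\mathcal T,\sigma)\}]^{1/q}$.\\
(b)\; The test \eqref{eq:test} has level at most $\alpha$ and type~II error probability at most $(\alpha e^J)^{-\kappa}$. Hence, for all $\kappa>0$,
\[
e(\mathcal T,\sigma,\alpha)\le\Big[\alpha\exp\big\{J_p\big(\mathcal T,\sigma\sqrt{p(1+\kappa)}\big)\big\}\Big]^{-\kappa}.
\]
(c)\; The function $r\mapsto J_r(\mathcal T,\sqrt r\,\sigma)$ is non-increasing on $[1,\infty)$.
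\end{thm}

The function in (c) is constant when $Q=\delta_0$ and $\mathcal T$ consists of one smooth curve. Its value is then $\|x'\|_2^2/(2\sigma^2)$.

Part (b) shows that a good test exists as soon as one has a lower bound on the energy. Such a bound can come from a counting argument, as in the next result.

\begin{cor}\label{C:packing}
Let $Q=\delta_0$, let $\mathcal T$ be compact, and fix integers $m,N\ge1$. Suppose that among any $N+1$ curves of $\mathcal T$, with repetitions allowed, two have overlap $K_m\ge u$, where $u>2\sigma^2\log(N/\alpha)$. Then
\[
e(\mathcal T,\sigma,\alpha)\le\exp\Big[-\frac12\Big\{\frac{\sqrt u}{\sigma}-\sqrt{2\log(N/\alpha)}\Big\}^2\Big].
\]
\end{cor}

This is the usual bound for scanning over $N$ known signals of squared norm $u$. Here, however, $\mathcal T$ may be infinite, and the squared norms $K_m(x,x)$ may be much larger than $u$. Scanning over a maximal family of curves with small mutual overlaps would only guarantee a mean shift of $u/\sup_xK_m(x,x)^{1/2}$, in place of $\sqrt u$.

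\subsection{Asymptotic properties}\label{sec:asymp}

Our constants do not depend on the underlying space. The inequalities therefore apply to sequences of problems, for instance in growing dimension.

\begin{cor}\label{C:seq}
Fix $\sigma>0$ and $p>1$, and consider sequences $\mu_n$, $Q_n$ and compact sets $\mathcal T_n$. In (a) and (b), $f_n$ denotes the density of $\mu_n^{B_n}$ at level $\sqrt p\,\sigma$.\\
(a)\; If the total variation distance between $\mu_{n,\sigma}$ and $Q_{n,\sigma}$ tends to zero, there are sets $B_n$ with $\mu_n(B_n)\to1$ and $\int f_n^p\,dQ_{n,\sqrt p\sigma}\to1$.\\
(b)\; If $\mu_{n,\sigma}$ is contiguous to $Q_{n,\sigma}$ and $\varepsilon\in(0,1)$, there are sets $B_n$ with $\liminf\mu_n(B_n)\ge1-\varepsilon$ and $\limsup\int f_n^p\,dQ_{n,\sqrt p\sigma}<\infty$.\\
(c)\; Tests at noise level $\sigma$ with both error probabilities tending to zero do not exist if $J_p(\mathcal T_n,\sigma)$ is bounded. They exist if $J_p(\mathcal T_n,\sigma')\to\infty$ for some fixed $\sigma'>\sqrt p\,\sigma$.
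\end{cor}

Next we return to a fixed random curve and study the tail of its overlaps. Condition \eqref{eq:half} can be strengthened by a second-order term.

\begin{thm}\label{T:second}
Suppose that $X+\sigma W$ has a Wiener density. For every $\varepsilon\in(0,1)$ there is a Borel set $B$ with $\mu(B)\ge1-\varepsilon$ such that, for all $c>0$,
\[
\sup_m\int_B\int_B\exp\Big(\frac{|K_m|}{2\sigma^2}+c\,|K_m|^{1/2}\Big)\,d\mu\,d\mu<\infty .
\]
\end{thm}

Neither the factor $\sqrt p$ nor the order of this second term can be improved.

\begin{thm}\label{T:lower}
Let $Q=\delta_0$, and let $\omega:[0,\infty)\to[0,\infty)$ be measurable with $\omega(v)\to\infty$ as $v\to\infty$. There is a random curve $X$ with non-negative overlaps such that $X+W$ has a Wiener density and, for every $B$ with $\mu(B)>0$:\\
(a)\; $\mu^B$ has no $L_p$ density at level $\sigma$, whenever $p>1$ and $\sigma<\sqrt p$;\\
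(b)\; $\sup_m\int_B\int_B\exp\{K_m/2+\omega(K_m)K_m^{1/2}\}\,d\mu\,d\mu=\infty$.\\
Moreover, there are finite sets $\mathcal T_i$ such that $e(\mathcal T_i,1,\alpha)\to1-\alpha$, while $J_p(\mathcal T_i,\sigma)\to\infty$ whenever $p>1$ and $\sigma<\sqrt p$.
\end{thm}

By Corollary~\ref{C:critical}, this curve has $\sigma_1=1$ and $\sigma_p=\sqrt p$ for all $p>1$.

The opposite extreme, $\sigma_1=\sigma_2=1$, also occurs. At each dyadic level, let the $N=2^l$ coefficients $\beta_j(X)$ equal $\{(\log N)/3\}^{1/2}$ with probability $N^{-2/3}$ and zero otherwise, all independently. Then $\log\mathcal E_\sigma(\mu)\le\sum_l2^{l(\sigma^{-2}-1)/3}$, which is finite for $\sigma>1$. For $\sigma<1$ the parameters lie above the detection boundary for sparse normal mixtures (Ingster,~1997; Donoho and Jin,~2004), so that $\mu_\sigma$ is singular. Thus $\sigma_2$ alone does not determine $\sigma_1$.

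\section{Proofs}\label{sec:proofs}

\subsection{Side results}

Let $H$ be the Cameron--Martin space, with norm $|h|=\|h'\|_2$. We use the following classical facts; see Bogachev~(1998) for (F1)--(F4). For $b\ne0$ we write $\|\xi\|_b=(E|\xi|^b)^{1/b}$, and $\|\xi\|_0=\exp(E\log|\xi|)$.

\begin{itemize}
\item[(F1)] For a Borel set $A$ and $h\in H$, $P(W+h\in A)\ge\Phi[\Phi^{-1}\{P(W\in A)\}-|h|]$. This follows from the Cameron--Martin formula and the Neyman--Pearson lemma.
\item[(F2)] If $P(W\in A)\ge1/2$ and $s\ge0$, the set $A+\{h\in H:|h|\le s\}$ has inner Wiener measure at least $\Phi(s)$ (Sudakov and Tsirelson,~1974; Borell,~1975).
\item[(F3)] A Borel set that is invariant under translation by all rational multiples of the vectors of an orthonormal basis of $H$ has Wiener measure $0$ or $1$.
\item[(F4)] If $\xi$ is a linear combination of Hermite polynomials of total degree $k$ in independent standard normal variables, then $\|\xi\|_q\le(q-1)^{k/2}\|\xi\|_2$ for $q\ge2$ (Nelson,~1973).
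\item[(F5)] Let $h$ be a positive bounded Borel function, and put $T_\rho h(w)=Eh\{\rho w+(1-\rho^2)^{1/2}W\}$. If $b<a<1$ and $\rho^2=(1-a)/(1-b)$, then $\|T_\rho h(W)\|_b\ge\|h(W)\|_a$ (Borell,~1982).
\end{itemize}

The first lemma bounds the lower tail of a smoothed indicator. It uses the Lipschitz property of $\Phi^{-1}\circ\psi$, which is familiar from Bakry and Ledoux~(1996).

\begin{lem}\label{L:tail}
Let $p>1$, $\lambda=p-1$, $\eta\in(0,1/4)$ and $z=\Phi^{-1}(1-2\eta)$. For a Borel set $A$ with $P(W\notin A)\le\eta$, put
\[
\psi(u)=P\big\{(u+\sqrt\lambda\,W)/\sqrt p\in A\big\},\qquad u\in\mathcal C .
\]
There is a Borel function $R:\mathcal C\to[0,\infty]$ such that
\begin{equation}\label{eq:R}
\psi\ge\Phi\big(z-R/\sqrt\lambda\big)\qquad\text{and}\qquad P\{R(W)>s\}\le1-\Phi(s),\quad s\ge0 .
\end{equation}
Moreover,
\begin{equation}\label{eq:mills}
\Phi\big(z-s/\sqrt\lambda\big)^{-\lambda}\phi(s)\le C(1+s)^\lambda\exp\big(-z\sqrt\lambda\,s\big),\qquad s\ge0,
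\end{equation}
where $C$ depends only on $z$ and $\lambda$, and can be chosen uniformly in $\lambda\in[1/2,1]$. In particular, $E\psi(W)^{-\lambda}\le C_p(\eta)<\infty$.
\end{lem}

\begin{proof}
Put $R=\sqrt\lambda\,\max\{z-\Phi^{-1}(\psi),0\}$. This gives the first inequality in \eqref{eq:R}.

Since $E\{1-\psi(W)\}=P(W\notin A)\le\eta$, Markov's inequality shows that $A_0=\{u:\psi(u)\ge\Phi(z)\}$ has Wiener measure at least $1/2$. In the definition of $\psi$, replacing $u$ by $u+h$ is the same as replacing $W$ by $W+h/\sqrt\lambda$. Hence, by (F1),
\[
\psi(u+h)\ge\Phi\big(z-s/\sqrt\lambda\big)\qquad\text{for }u\in A_0,\ |h|\le s .
\]
So $R\le s$ on $A_0+\{h:|h|\le s\}$, and (F2) gives the second inequality in \eqref{eq:R}.

For $s\le z\sqrt\lambda$, the left side of \eqref{eq:mills} is at most $2^\lambda$. For larger $s$, apply $\Phi(-v)\ge\phi(v)/(1+v)$ with $v=s/\sqrt\lambda-z$, and note that
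\[
\lambda v^2/2-s^2/2=\lambda z^2/2-z\sqrt\lambda\,s .
\]
This proves \eqref{eq:mills}. Its right side is integrable because $z>0$, so $C_p(\eta)<\infty$. Finally, \eqref{eq:R} says that $R(W)$ is stochastically smaller than $\max(Z,0)$, which gives the bound on $E\psi(W)^{-\lambda}$.
\end{proof}

\begin{lem}\label{L:dual}
Let $\mathcal T$ be compact, $p>1$, $\tau>0$ and $J<J_p(\mathcal T,\tau)$. There is a continuous function $g$, with $0<\inf g\le\sup g<\infty$, which satisfies \eqref{eq:g}.
\end{lem}

\begin{proof}
Let $\mathcal G$ be the convex set of continuous functions $g$ with $0<\inf g\le\sup g<\infty$ and $\int g^q\,dQ_\tau\le1$. For every probability measure $\nu$,
\begin{equation}\label{eq:dual}
\sup_{g\in\mathcal G}\int g\,d\nu_\tau=\exp\{D_p(\nu_\tau\|Q_\tau)/q\}.
\end{equation}
Indeed, the right side is the $L_p(Q_\tau)$-norm of the density, so H\"older's inequality gives one direction. Conversely, suppose that the left side equals $c<\infty$. Then $\int g\,d\nu_\tau\le c\|g\|_{L_q(Q_\tau)}$ for all bounded continuous $g\ge0$. This extends to bounded Borel $g\ge0$ by approximation in $L_q(\nu_\tau+Q_\tau)$. Hence $\nu_\tau$ has a density of $L_p(Q_\tau)$-norm at most $c$.

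The probability measures on $\mathcal T$ form a weakly compact convex set. The integral $\int g\,d\nu_\tau=\int Eg(x+\tau W)\,d\nu(x)$ is bilinear, and it is weakly continuous in $\nu$. By the minimax theorem (Fan,~1953) and \eqref{eq:dual},
\[
\sup_{g\in\mathcal G}\,\min_{x\in\mathcal T}Eg(x+\tau W)=\exp\{J_p(\mathcal T,\tau)/q\}>e^{J/q}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{T:finite}}\label{sec:pf-finite}

Finiteness of $C_p(\eta)$ is part of Lemma~\ref{L:tail}. As $\eta\to0$, we have $z\to\infty$ and the integrand decreases to $1$. Hence $C_p(\eta)\to1$ by dominated convergence. The bound on $\mu(B)$ is Markov's inequality, since $\int P(x+\sigma W\notin S)\,d\mu(x)=\mu_\sigma(S^c)$.

Let $\lambda=p-1$ and $\tau=\sqrt p\,\sigma$. For $x\in\mathcal C$, put
\[
\psi_x(u)=P\big\{x+\sigma(u+\sqrt\lambda\,W)/\sqrt p\in S\big\}.
\]
If $x\in B$, Lemma~\ref{L:tail} applies to $\psi_x$, with $A=\{w:x+\sigma w\in S\}$.

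Let $W_1$ and $W_2$ be independent Wiener processes. Then
\[
U=(W_1+\sqrt\lambda\,W_2)/\sqrt p\qquad\text{and}\qquad U'=(\sqrt\lambda\,W_1-W_2)/\sqrt p
\]
are independent Wiener processes, and $W_1=(U+\sqrt\lambda\,U')/\sqrt p$. Hence $\psi_x(U)=P(x+\sigma W_1\in S\mid U)$. Also, $x+\tau U=x+\sigma W_1+\sigma\sqrt\lambda\,W_2$. For every Borel function $h\ge0$, it follows from \eqref{eq:S} that
\begin{align}
\int E\{h(x+\tau U)\psi_x(U)\}\,d\mu(x)
&=\int_SEh\big(y+\sigma\sqrt\lambda\,W_2\big)\,d\mu_\sigma(y)\notag\\
&\le M\int Eh\big(y+\sigma\sqrt\lambda\,W_2\big)\,dQ_\sigma(y)
=M\int h\,dQ_\tau .\label{eq:key}
\end{align}

Now let $g\ge0$ be Borel and let $x\in B$. We have $p/q=\lambda$, and $\psi_x(U)>0$ almost surely. H\"older's inequality and Lemma~\ref{L:tail} give
\begin{align*}
Eg(x+\tau U)&\le\big[E\{g^q(x+\tau U)\psi_x(U)\}\big]^{1/q}\,\big\{E\psi_x(U)^{-\lambda}\big\}^{1/p}\\
&\le C_p(\eta)^{1/p}\big[E\{g^q(x+\tau U)\psi_x(U)\}\big]^{1/q}.
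\end{align*}
We integrate with respect to $\mu^B$, and use Jensen's inequality and \eqref{eq:key} with $h=g^q$. This yields
\[
\int g\,d\mu^B_\tau\le C_p(\eta)^{1/p}\,\{M/\mu(B)\}^{1/q}\,\|g\|_{L_q(Q_\tau)} .
\]
Taking indicator functions shows that $\mu^B_\tau\ll Q_\tau$. The duality of $L_p$ and $L_q$ then gives the stated bound.\hfill$\square$

\subsection{Proofs of Theorem~\ref{T:main} and Corollary~\ref{C:critical}}

For the theorem, take $S=\{d\mu_\sigma/dQ_\sigma\le M\}$ and $\eta=1/8$, with $M$ so large that $\mu_\sigma(S^c)\le\varepsilon/8$. Theorem~\ref{T:finite} gives the first claim. The case $p=2$, $Q=\delta_0$ is \eqref{eq:half}, by the remark after \eqref{eq:energy}.

In part (a) of the corollary, the inequality $\sigma_p\le\sqrt p\,\sigma_1$ follows from the theorem. Conversely, if $\mu^B_\sigma\ll Q_\sigma$, the singular part of $\mu_\sigma$ has mass at most $1-\mu(B)$. This gives $\sigma_1\le\sigma_p$.

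For part (b), let $A$ be a Borel $Q_\sigma$-null set which carries the singular part of $\mu_\sigma$. By the Cameron--Martin theorem, $A+h$ is $Q_\sigma$-null for every $h\in H$. Replacing $A$ by a countable union of such translates, we may assume that $A/\sigma$ has the invariance property in (F3). Then $P(x+\sigma W\in A)\in\{0,1\}$ for every $x$.

Let $B_0$ be the set of curves $x$ for which this probability is zero. Suppose that $\mu(B_0)>0$. The measure $\mu^{B_0}_\sigma$ is bounded by a multiple of $\mu_\sigma$ and vanishes on $A$, so $\mu^{B_0}_\sigma\ll Q_\sigma$. Applying Theorem~\ref{T:main} to $\mu^{B_0}$ contradicts the hypothesis of (b). Hence $\mu(B_0)=0$ and $\mu_\sigma(A)=1$.\hfill$\square$

\subsection{Proofs of Theorem~\ref{T:test} and Corollary~\ref{C:packing}}

\noindent(a)\; Let $0\le\chi\le1$ be a test of level $\alpha$, and let $\nu$ be a probability measure on $\mathcal T$. Since $\chi^q\le\chi$, H\"older's inequality gives
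\[
\inf_{x\in\mathcal T}E\chi(x+\sigma W)\le\int\chi\,d\nu_\sigma\le\alpha^{1/q}\exp\{D_p(\nu_\sigma\|Q_\sigma)/q\}.
\]
It remains to take the infimum over $\nu$.

\medskip\noindent(b)\; We have $\int G\,dQ_\sigma=\int g^q\,dQ_\tau\le1$, so the level is at most $\alpha$ by Markov's inequality.

Fix $x\in\mathcal T$, and put $h(w)=g^q(x+\tau w)$ and $\rho=\sigma/\tau$. Then $T_\rho h(w)=G(x+\sigma w)$. With $a=1/q$ and $b=-\kappa$, we have $(1-a)/(1-b)=\{p(1+\kappa)\}^{-1}=\rho^2$. By (F5) and \eqref{eq:g},
\[
\|G(x+\sigma W)\|_{-\kappa}\ge\{Eg(x+\tau W)\}^q\ge e^J .
\]
Therefore
\[
P\{G(x+\sigma W)<1/\alpha\}\le\alpha^{-\kappa}EG(x+\sigma W)^{-\kappa}\le(\alpha e^J)^{-\kappa}.
\]
The bound on $e(\mathcal T,\sigma,\alpha)$ follows on letting $J\uparrow J_p(\mathcal T,\tau)$.

\medskip\noindent(c)\; Let $1\le r<p$, $s=\sqrt r\,\sigma$ and $\tau=\sqrt p\,\sigma$. For $J<J_p(\mathcal T,\tau)$, take $g$ from Lemma~\ref{L:dual}, and define $G$ as in \eqref{eq:test} with $s$ in place of $\sigma$. Then $\int G\,dQ_s\le1$.

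Apply (F5) with $a=1-1/p$, $b=1-1/r$ and $\rho^2=r/p$. This gives $\|G(x+sW)\|_b\ge e^J$ for all $x\in\mathcal T$. Hence $\|G\|_{L_b(\nu_s)}\ge e^J$ for every probability measure $\nu$ on $\mathcal T$. On the other hand,
\[
\|G\|_{L_b(\nu_s)}\le\exp\{D_r(\nu_s\|Q_s)\}\int G\,dQ_s ,
\]
by H\"older's inequality if $r>1$, and by Jensen's inequality if $r=1$. Thus $J_r(\mathcal T,s)\ge J$, which proves (c).

\medskip
To prove the corollary, draw $n$ independent curves from a probability measure $\nu$ on $\mathcal T$. Join two indices by an edge when the corresponding curves have overlap at least $u$. This graph has no independent set of size $N+1$. By Tur\'an's theorem, it has at least $n(n/N-1)/2$ edges. Taking expectations and letting $n\to\infty$ gives $(\nu\otimes\nu)(K_m\ge u)\ge1/N$. Hence $J_2(\mathcal T,\tau)\ge u/\tau^2-\log N$ for every $\tau>0$.

Put $v=u/(2\sigma^2)$ and $w=\log(N/\alpha)$. Part (b) gives
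\[
e(\mathcal T,\sigma,\alpha)\le\exp\big[-\kappa\{v/(1+\kappa)-w\}\big].
\]
The choice $1+\kappa=(v/w)^{1/2}$ makes the right side equal to $\exp\{-(\sqrt v-\sqrt w)^2\}$.\hfill$\square$

\subsection{Proof of Corollary~\ref{C:seq}}

Let $S_n(M)$ be the set where the likelihood ratio of $\mu_{n,\sigma}$ to $Q_{n,\sigma}$ is at most $M$, the ratio being infinite on the singular part. This set satisfies \eqref{eq:S}.

For (a), let $t_n\to0$ be positive upper bounds on the total variation distances. Since $Q_{n,\sigma}\{S_n(M)^c\}\le\mu_{n,\sigma}\{S_n(M)^c\}/M$, we have
\[
(1-1/M)\,\mu_{n,\sigma}\{S_n(M)^c\}\le t_n .
\]
Apply Theorem~\ref{T:finite} with $M=1+t_n^{1/2}$ and $\eta=t_n^{1/4}$. For large $n$, we obtain $\mu_n(B_n)\ge1-2t_n^{1/4}$, and the upper bound on the $p$th moment tends to one. The moment is at least one by Jensen's inequality.

For (b), contiguity implies that the likelihood ratios are asymptotically tight under $\mu_{n,\sigma}$. Choose $M$ such that $\limsup\mu_{n,\sigma}\{S_n(M)^c\}\le\varepsilon/8$, and apply Theorem~\ref{T:finite} with $\eta=1/8$.

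The first claim of (c) follows from Theorem~\ref{T:test}(a). For the second, apply Theorem~\ref{T:test}(b) with $\tau=\sigma'$, with real numbers $J^{(n)}<J_p(\mathcal T_n,\sigma')$ tending to infinity, and with $\alpha_n=\exp(-J^{(n)}/2)$.\hfill$\square$

\subsection{Proof of Theorem~\ref{T:second}}

By scaling, we may take $\sigma=1$. It suffices to find a set $B$ for each fixed $c$. Indeed, we can then intersect the sets obtained for $c=i$ and $\varepsilon2^{-i}$, $i\ge1$.

Put $z=200c$ and $\eta=\{1-\Phi(z)\}/2$. Let $S$ be the set where the Wiener density is at most $M$, with $M$ so large that the set $B$ in \eqref{eq:B} has $\mu(B)\ge1-\varepsilon$. Let $\nu=\mu^B$. Below, $C$ denotes constants depending only on $z$, $M$ and $\varepsilon$.

By Theorem~\ref{T:finite}, $\nu$ has an $L_2$ Wiener density at level $\sqrt2$. In particular, the $\beta_j$'s have moments of all orders under $\nu$. Fix $m$, and put $a_k=\iint K_m^k\,d\nu\,d\nu/k!$. We shall show that
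\begin{equation}\label{eq:ak}
2^{-k}a_k\le C\exp\big(-z\sqrt k/50\big),\qquad k\ge0 .
\end{equation}

For a multi-index $\mathbf k=(k_1,\ldots,k_m)$, let $H_{\mathbf k}$ be the orthonormal Hermite polynomial, and let $\beta=(\beta_1,\ldots,\beta_m)$. For any $\tau>0$,
\[
EH_{\mathbf k}\{\beta(x+\tau W)/\tau\}=\tau^{-|\mathbf k|}\beta(x)^{\mathbf k}/\sqrt{\mathbf k!}.
\]
Hence, by the multinomial theorem,
\begin{equation}\label{eq:hermite}
\sum_{|\mathbf k|=k}\Big[\int H_{\mathbf k}\{\beta(y)/\tau\}\,d\nu_\tau(y)\Big]^2=\tau^{-2k}a_k .
\end{equation}
With $\tau=\sqrt2$, Bessel's inequality gives $2^{-k}a_k\le C$. It therefore suffices to prove \eqref{eq:ak} for $k\ge z^2/64$.

For such $k$, put
\[
\delta=\frac{z}{16\sqrt k}\le\frac12,\qquad p=2-\delta,\qquad\lambda=1-\delta,\qquad\tau=\sqrt p,\qquad s_0=\frac{\sqrt k}{4}.
\]
By \eqref{eq:hermite}, there is a linear combination $g$ of the functions $H_{\mathbf k}(\beta/\tau)$, $|\mathbf k|=k$, such that
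\[
\|g\|_{L_2(Q_\tau)}=1\qquad\text{and}\qquad\int g\,d\nu_\tau=(p^{-k}a_k)^{1/2}.
\]
Since $q-1=1/\lambda$, (F4) gives $\|g\|_{L_q(Q_\tau)}\le\lambda^{-k/2}\le e^{\delta k}$.

For $x\in B$, let $\psi_x$ be as in Section~\ref{sec:pf-finite}, and let $R_x$ be the corresponding function from Lemma~\ref{L:tail}. We evaluate both at $U$. On the event $\{R_x\le s_0\}$, we have $\psi_x^{-1}\le\Phi(-\sqrt2s_0)^{-1}\le Ce^{2s_0^2}$. Writing $\psi_x^{-1}=\psi_x^{-\lambda}\psi_x^{-\delta}$, we deduce from Lemma~\ref{L:tail} that
\[
E\big(\psi_x^{-1}1\{R_x\le s_0\}\big)\le Ce^{2\delta s_0^2}.
\]
The function $s\mapsto\Phi(z-s/\sqrt\lambda)^{-\lambda}1\{s>s_0\}$ is non-decreasing, and $\sqrt\lambda\ge2^{-1/2}>1/2$. Hence \eqref{eq:R} and \eqref{eq:mills} give
\[
E\big(\psi_x^{-\lambda}1\{R_x>s_0\}\big)\le\int_{s_0}^\infty\Phi\big(z-s/\sqrt\lambda\big)^{-\lambda}\phi(s)\,ds\le Ce^{-zs_0/2}.
\]

We apply the Cauchy--Schwarz inequality on $\{R_x\le s_0\}$ and H\"older's inequality on its complement. Since $p\le2$, we obtain
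\begin{align*}
E|g(x+\tau U)|\le{}&Ce^{\delta s_0^2}\big[E\{g^2(x+\tau U)\psi_x\}\big]^{1/2}\\
&+Ce^{-zs_0/4}\big[E\{|g|^q(x+\tau U)\psi_x\}\big]^{1/q}.
\end{align*}
Integrating with respect to $\nu$, and using Jensen's inequality and \eqref{eq:key}, we find
\[
(p^{-k}a_k)^{1/2}\le C\big(e^{\delta k/16}+e^{\delta k-z\sqrt k/16}\big)\le Ce^{\delta k/16},
\]
because $\delta k=z\sqrt k/16$. As $(p/2)^k\le e^{-\delta k/2}$, it follows that
\[
2^{-k}a_k\le Ce^{-3\delta k/8}=C\exp\big(-3z\sqrt k/128\big).
\]
This proves \eqref{eq:ak}.

Now put $\Psi(v)=\sum_{k\text{ even}}\exp(z\sqrt k/100)\,v^k/k!$. By \eqref{eq:ak},
\[
\iint\Psi(|K_m|/2)\,d\nu\,d\nu\le C,
\]
uniformly in $m$. For all large $v$, a Poisson variable with mean $v$ is even and at least $v/2$ with probability at least $1/4$. Also, $\Psi\ge1$. Hence, for all $v\ge0$,
\[
\Psi(v)\ge C^{-1}\exp\big\{v+z\sqrt{v/2}/100\big\}.
\]
At $v=|K_m|/2$ the exponent equals $|K_m|/2+c|K_m|^{1/2}$, which completes the proof.\hfill$\square$

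\subsection{Proof of Theorem~\ref{T:lower}}

The example places one spike at a random position on each of a sparse sequence of dyadic levels. Let $\Lambda_{l,j}$, $j=1,\ldots,2^l$, be the primitives of the Haar functions of level $l$, so that $\|\Lambda_{l,j}\|_\infty\le2^{-l/2}$. For positive integers $l_1<l_2<\cdots$, put $N_i=2^{l_i}$, and define $\theta_i>0$ by
\begin{equation}\label{eq:theta}
\theta_i^2/2+2i\theta_i=\log N_i .
\end{equation}
Choose the $l_i$'s so large that $\theta_i\ge i^2$ and $\omega(v)\ge3i$ for all $v\ge\theta_i^2$. Let $I_i$ be independent and uniform on $\{1,\ldots,N_i\}$, and put
\[
X=\sum_{i\ge1}\theta_i\Lambda_{l_i,I_i}.
\]
Since $\theta_i^2\le2l_i$, the series converges uniformly. All overlaps are non-negative.

We first show that $X+W$ has a Wiener density. Under pure noise, the likelihood ratio of the coefficients of level $l_i$ is
\[
F_i=\frac1{N_i}\sum_{j=1}^{N_i}L_{ij},\qquad L_{ij}=\exp\big(\theta_iZ_{ij}-\theta_i^2/2\big),
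\]
where the $Z_{ij}$'s are independent and standard normal. Let $\tilde F_i$ be the same average with $L_{ij}1\{Z_{ij}\le\theta_i+i\}$ in place of $L_{ij}$. Then
\[
E(F_i-\tilde F_i)=1-E\tilde F_i=\Phi(-i).
\]
Each truncated term has mean at most one and is bounded by $\exp(\theta_i^2/2+i\theta_i)$. By \eqref{eq:theta}, $\operatorname{var}(\tilde F_i)\le e^{-i\theta_i}$. Therefore
\begin{equation}\label{eq:tv}
E|F_i-1|\le2\Phi(-i)+e^{-i\theta_i/2},
\end{equation}
which is summable in $i$. By independence, $E|F_1\cdots F_i-F_1\cdots F_{i-1}|=E|F_i-1|$. So the likelihood ratio martingale converges in $L_1$, and its limit is the Wiener density of $X+W$.

Let $\nu=\mu^B$ and $\nu_{ij}=\nu(I_i=j)$. Suppose that $\nu$ has a Wiener density $f$ at level $\sigma$. Condition on the coefficients of level $l_i$, and use Jensen's inequality together with $(\sum_jb_j)^p\ge\sum_jb_j^p$ for $b_j\ge0$. Since $\sum_j\nu_{ij}^p\ge N_i^{1-p}$, we get
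\begin{align}
\int f^p\,dQ_\sigma&\ge\sum_{j=1}^{N_i}\nu_{ij}^p\exp\Big\{\frac{p(p-1)\theta_i^2}{2\sigma^2}\Big\}\notag\\
&\ge\exp\Big[(p-1)\Big\{\Big(\frac p{\sigma^2}-1\Big)\frac{\theta_i^2}2-2i\theta_i\Big\}\Big].\label{eq:blow}
\end{align}
If $\sigma^2<p$, the right side tends to infinity, because $\theta_i\ge i^2$. This proves (a).

Two independent curves drawn from $\nu$ share the index $I_i$ with probability $\sum_j\nu_{ij}^2\ge1/N_i$. On this event, $K_m\ge\theta_i^2$ for $m=2N_i$. Hence
\[
\iint\exp\big\{K_m/2+\omega(K_m)K_m^{1/2}\big\}\,d\nu\,d\nu\ge N_i^{-1}\exp\big(\theta_i^2/2+3i\theta_i\big)=e^{i\theta_i},
\]
which proves (b).

Finally, take $\mathcal T_i=\{\theta_i\Lambda_{l_i,j}:1\le j\le N_i\}$. By \eqref{eq:tv}, at noise level one the average power on $\mathcal T_i$ of any test of level $\alpha$ is at most $\alpha+o(1)$. The trivial randomised test has power $\alpha$, so $e(\mathcal T_i,1,\alpha)\to1-\alpha$. The bound \eqref{eq:blow} holds for every probability measure on $\mathcal T_i$. Hence $J_p(\mathcal T_i,\sigma)\to\infty$ whenever $\sigma<\sqrt p$.\hfill$\square$

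\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item \emph{Adaptive minimax detection of heterogeneous Gaussian blocks} (2027). Preprint, arXiv:2612.47594.
\item Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \emph{Ann. Statist.} {\bf 38}, 3063--3092.
\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} {\bf 123}, 259--281.
\item Banks, J., Moore, C., Vershynin, R., Verzelen, N. and Xu, J. (2018). Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. \emph{IEEE Trans. Inform. Theory} {\bf 64}, 4872--4894.
\item Bogachev, V.~I. (1998). \emph{Gaussian Measures}. American Mathematical Society.
\item Borell, C. (1975). The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} {\bf 30}, 207--216.
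\item Borell, C. (1982). Positivity improving operators and hypercontractivity. \emph{Math. Z.} {\bf 180}, 225--234.
\item Cheridito, P. (2001). Mixed fractional Brownian motion. \emph{Bernoulli} {\bf 7}, 913--934.
\item Delaigle, A. and Hall, P. (2012). Achieving near perfect classification for functional data. \emph{J. R. Stat. Soc. B} {\bf 74}, 267--286.
\item Delaigle, A. and Meister, A. (2019). Nonparametric density estimation for intentionally corrupted functional data. arXiv:1912.07879.
\item Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.} {\bf 32}, 962--994.
\item Fan, K. (1953). Minimax theorems. \emph{Proc. Natl. Acad. Sci. USA} {\bf 39}, 42--47.
\item Ingster, Yu.~I. (1997). Some problems of hypothesis testing leading to infinitely divisible distributions. \emph{Math. Methods Statist.} {\bf 6}, 47--69.
\item Ingster, Yu.~I. and Suslina, I.~A. (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
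\item Kahane, J.-P. (1985). Sur le chaos multiplicatif. \emph{Ann. Sci. Math. Qu\'ebec} {\bf 9}, 105--150.
\item Liu, J., van Handel, R. and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. \emph{Math. Stat. Learn.} {\bf 2}, 103--163.
\item Nelson, E. (1973). The free Markoff field. \emph{J. Funct. Anal.} {\bf 12}, 211--227.
\item Perry, A., Wein, A.~S. and Bandeira, A.~S. (2020). Statistical limits of spiked tensor models. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 56}, 230--264.
\item Sato, H. and Tamashiro, M. (1994). Multiplicative chaos and random translation. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 30}, 245--264.
\item Shamov, A. (2016). On Gaussian multiplicative chaos. \emph{J. Funct. Anal.} {\bf 270}, 3224--3261.
\item Sudakov, V.~N. and Tsirelson, B.~S. (1974). Extremal properties of half-spaces for spherically invariant measures. \emph{Zap. Nauchn. Sem. LOMI} {\bf 41}, 14--24.
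\end{list}}

\end{document}
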